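# Sharp Slack Thresholds for Two-Sided Markets with Departures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recommendation model of Huttenlocher, Li, Lyu, Ozdaglar and Siderius, a user leaves the platform unless she receives $K$ relevant creators, and a creator leaves unless she receives $\bar a$ users. Maximum long-term engagement in this model is NP-hard to approximate. We determine how far the participation constraints must be relaxed before an efficient algorithm can nearly match the original optimum.

Suppose that users accept $k\le K$ relevant creators and creators accept an audience of $\beta\bar a$. In fixed dimension, with an arbitrarily small tolerance on relevance, there is a sharp transition at $(k-1)/K+\beta=1$. Below this line there is a polynomial-time approximation scheme. Above it, even a fraction $N^{\varepsilon-1}$ of the optimum is NP-hard to obtain on $N$ players in dimension 20. Thus, when users insist on all $K$ creators, the critical audience slack $1/\beta$ is exactly $K$.

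In arbitrary dimension, with user constraints met exactly, the necessary and sufficient slack is $\Theta(K\log\Delta/\log K)$, where $\Delta$ bounds the number of creators relevant to one user. Both algorithmic results take the relevance threshold to be bounded away from zero. Neither needs a density assumption.

## 1 Introduction

A content platform has to retain two populations that depend on each other. When a creator leaves, some of her users no longer find enough relevant content. When those users leave, other creators lose their audience. Huttenlocher et al. (2024) modeled this feedback and showed that a myopic recommender can lose the entire market, while the forward-looking optimum is NP-hard to approximate within any constant. Their only guarantee under two-sided constraints is for local clustering. It is a dimension-dependent constant, and it assumes that every user has a neighborhood that is sustainable on its own.

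Participation thresholds, however, are not fixed. A platform can pay creators to accept a smaller audience, or recruit more users. It is therefore natural to ask how much slack makes the problem tractable. Since the known hardness reduction uses creators whose constraints are exactly tight, one might expect a little slack to suffice. We show that the required slack grows with the length of the recommendation list, and we determine it.

Our first pair of results concerns fixed dimension. Let users stay with $k$ of their $K$ creators, let creators stay with a fraction $\beta$ of their required audience, and put $\alpha=(k-1)/K$. If $\alpha+\beta<1$, departures amplify any damage to a stable matching by at most $1/(1-\alpha-\beta)$. The market can then be cut into local pieces, which gives an approximation scheme (Theorem 1). If $\alpha+\beta>1$, cascades of departures can evaluate arbitrary monotone circuits, and essentially no approximation is possible (Theorem 2). The line at which cascades can grow is thus also the line at which the problem becomes hard.

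We then turn to arbitrary dimension and leave the user constraints unchanged. We give a deterministic algorithm that obtains a $1-\varepsilon$ fraction of the optimum with audience slack $O(K\log\Delta/\log K)$ (Theorem 3). We prove that slack of this order is needed to obtain any constant fraction (Theorem 4). The lower bound also shows that Theorem 1 needs both the fixed dimension and the tolerance on relevance.

### 1.1 Literature Review

The model is that of Huttenlocher et al. (2024), who build on the one-sided model of Mladenov et al. (2020). Retention is also studied from the viewpoints of control (De Pasquale et al., 2026) and learning to rank (Kishimoto et al., 2026).

For $K=1$ the problem is a matching problem with lower quotas and closures. Arulselvan et al. (2018) give essentially tight approximation bounds for it under exact quotas. Relaxing lower quotas is a classical device in facility location (Karger and Minkoff, 2000; Guha et al., 2000). In these problems a client uses one facility, so closing a facility takes no clients from another. Our thresholds come from the complementarity that appears when $K\ge2$.

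That complementarity is related to threshold contagion (Morris, 2000) and to the unraveling of cores (Bhawalkar et al., 2015). Our cascade lemma is an elementary edge count in the spirit of Morris's bound of $1/2$ on the contagion threshold. We combine it with the shifted grids of Hochbaum and Maass (1985).

The closest work to our second algorithm is Shi et al. (2018). They solve partial set multi-cover by repeatedly finding a dense sub-collection, which they approximate within $O(r_{\max}\log^2n)$ for $n$ elements with demands at most $r_{\max}$. We use their outer loop and an equivalent form of their linear program. Our rounding is different and extends the threshold rounding of Charikar (2000). We must also give every chosen creator an audience from users of limited capacity. Bengali et al. (2025) study general density objectives of this kind, obtaining NP-hardness and a ratio equal to the largest hyperedge size.

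Our reductions start from Label Cover, whose view as a monotone formula is standard (Dinur and Safra, 2004). Superposing geometrically spaced scales to create a logarithmic gap goes back to Pyber et al. (1995), and underlies the hardness of unique coverage (Demaine et al., 2008; Guruswami and Lee, 2017). Our type vectors extend the polynomial construction of Huttenlocher et al. (2024).

## 2 The Model with Relaxed Constraints

### 2.1 Types and Stable Matchings

There are $N$ players. Each user $i$ and creator $j$ has a type, $u_i$ or $c_j$, which is a nonnegative rational unit vector in $\mathbb R^D$. User $i$ is *happy* with $j$ if $u_i^Tc_j\ge\bar e$, or equivalently if $\|u_i-c_j\|\le d:=\sqrt{2-2\bar e}$. Let $H(i)$ be the set of creators she is happy with, and let $\Delta=\max\{K,\max_i|H(i)|\}$.

A *matching* $M$ is a set of user–creator pairs. Its *engagement* is $\sum_{(i,j)\in M}u_i^Tc_j$. A player is *retained* if she belongs to a pair of $M$. The matching is *stable* if all its pairs are happy, each retained user has exactly $K$ creators, and each retained creator has at least $\bar a\ge1$ users.

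Let $\mathrm{OPT}$ be the maximum engagement of a stable matching. Huttenlocher et al. (2024) show that this equals the best long-term engagement of any dynamic recommendation policy, so we work with the static problem.

### 2.2 Slack in the Participation Constraints

**Definition 1.** Let $1\le k\le K$, $0<\beta\le1$ and $\eta\ge0$. A matching is *$(k,\beta,\eta)$-stable* if

- each retained user has between $k$ and $K$ creators;
- each retained creator has at least $\beta\bar a$ users;
- each pair satisfies $\|u_i-c_j\|\le(1+\eta)d$.

We write $\mathrm{OPT}(k,\beta,\eta)$ for the maximum engagement of such a matching, and $\alpha=(k-1)/K$. We call $1/\beta$ the *audience slack*.

Our algorithms return relaxed matchings and are compared with the unrelaxed $\mathrm{OPT}$. Audience slack can be read as a subsidy to creators, or as a thicker market. Indeed, if each user is replaced by $\rho$ copies, a $(K,1/\rho,0)$-stable matching becomes exactly stable, with the same engagement per user.

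### 2.3 Example

**Example 1.** Let $K\ge2$ divide $\bar a$, and arrange blocks $B_1,\dots,B_n$ of $K-1$ creators in a long cycle. For each $j\in B_t$, add $\bar a/K$ users who are happy with exactly $j$ and the creators of $B_{t+1}$. The matching of all happy pairs is stable.

Now take $k=K$ and remove $B_1$. Each creator of $B_2$ is left with $\bar a/K$ users. If $\beta\le1/K$, no further creator leaves. If $\beta>1/K$, then $B_2$ leaves, then $B_3$, and eventually the market is empty.

## 3 The Threshold in Fixed Dimension

### 3.1 Cascades Below the Threshold

The transition in Example 1 is the worst possible.

**Lemma 1 (Bounded cascades).** *Let $\alpha+\beta<1$, let $M$ be stable, and let $M_0\subseteq M$. Then $M\setminus M_0$ contains a $(k,\beta,0)$-stable matching with at least $|M|-|M_0|/(1-\alpha-\beta)$ pairs.*

*Proof.* Delete $M_0$. While some retained player violates her relaxed constraint, delete her remaining pairs. Let $X$ and $Y$ be the users and creators treated in this way, and let $\ell$ be the total number of deleted pairs.

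All original pairs at $X$ and $Y$ are deleted, so $K|X|\le\ell$ and $\bar a|Y|\le\ell$. Counting each pair at the time of its deletion gives
$$\ell\le|M_0|+(k-1)|X|+\beta\bar a|Y|\le|M_0|+(\alpha+\beta)\ell.\qquad\square$$

### 3.2 The Shifted Clustering Algorithm

**Theorem 1 (Approximability below the threshold).** *Fix $D$ and $\varepsilon,\eta,e_0,\gamma>0$. There is a polynomial-time algorithm that, given an instance of dimension $D$ with $\bar e\ge e_0$ and parameters with $\alpha+\beta\le1-\gamma$, returns a $(k,\beta,\eta)$-stable matching of engagement at least $(1-\varepsilon)\mathrm{OPT}$. Here $K$, $k$ and $\bar a$ are part of the input.*

*Proof.* If $d=0$, each distinct type is a separate complete market and the problem is trivial. Assume $d>0$, and put $\eta'=\min\{\eta,\varepsilon e_0/4\}$.

Partition $\mathbb R^D$ into cubes, called *pixels*, of rational side length between $\eta'd/(4\sqrt D)$ and $\eta'd/(2\sqrt D)$. Call a user–creator pair *admissible* if some happy pair has its user and its creator in the same respective pixels. An admissible pair has length at most $(1+\eta)d$. Replacing both members of a pair within their pixels changes its engagement by at most $\eta'd\le\varepsilon e_0/2$.

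Let $g=4\sqrt D/\eta'+1$ and $J=\lceil2Dg/(\varepsilon e_0\gamma)\rceil$. For each $s\in\{0,\dots,J-1\}$, group the pixels into cubic *cells* of $J^D$ pixels, using the grid shifted by $(s,\dots,s)$ pixels. Solve each cell separately, as follows.

1. Enumerate the numbers of users and of creators to retain in each pixel. There are at most $(N+1)^{2J^D}$ choices.
2. For each choice, take arbitrary players in those numbers. By minimum-cost flow, find a maximum-engagement set of admissible pairs with user degrees in $[k,K]$ and creator degrees at least $\lceil\beta\bar a\rceil$, if one exists.
3. Keep the best result.

Return the union over cells for the best shift. This takes polynomial time, and the output is $(k,\beta,\eta)$-stable.

Let $M^*$ be an optimal stable matching. The pixel indices of a happy pair differ by at most $g$ in each coordinate, so at most $Dg$ shifts separate the pair. Some shift therefore separates at most $\varepsilon e_0\gamma|M^*|/2$ pairs of $M^*$. By Lemma 1, we can delete at most $\varepsilon e_0|M^*|/2$ pairs to obtain a $(k,\beta,0)$-stable matching with no separated pair. Each deleted pair has engagement at most 1.

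Permuting players within pixels turns this matching into a feasible solution of one of the enumerated problems in each cell. This loses at most another $\varepsilon e_0|M^*|/2$. The result follows because $\mathrm{OPT}\ge e_0|M^*|$. $\square$

### 3.3 Hardness of Approximation Above the Threshold

**Theorem 2 (Inapproximability above the threshold).** *Fix $K,k,\beta$ with $\alpha+\beta>1$. There are constants $\eta>0$ and $\bar a$ such that the following holds for all $D\ge20$ and $\varepsilon\in(0,1)$. Given an instance of dimension $D$ with $\bar e\ge0.99$ and a number $\mathcal E>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge\mathcal E\qquad\text{from}\qquad\mathrm{OPT}(k,\beta,\eta)\le\mathcal E/N^{1-\varepsilon}.$$

For $k=K$, Theorems 1 and 2 say that any fixed audience slack above $K$ permits an approximation scheme, while any fixed slack below $K$ permits essentially no approximation.

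We sketch the proof. Above the threshold, the chain in Example 1 can be widened slightly at every step, so that a few creators control arbitrarily many. Such amplifiers let us build monotone circuits. Limited user capacity allows each vertex of a Label Cover instance to activate only boundedly many labels. A circuit checks these labels, and almost the whole market depends on its output. The full proof is in Appendix B.

## 4 The Threshold in Arbitrary Dimension

In this section $K\ge2$, and user constraints are not relaxed. Put $\Lambda=\lceil\log_K\Delta\rceil$.

### 4.1 The Batch Retention Algorithm

The algorithm grows a set $F$ of creators in batches. Each batch is sustained by users who could not be served before it was added.

Let $\mathcal U(F)=\{i:|H(i)\cap F|\ge K\}$. Each user $i\notin\mathcal U(F)$ has residual demand $r_i=K-|H(i)\cap F|\ge1$. For a set $T$ of creators outside $F$, define
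$$\psi_i(T)=\min\{K,\ (|H(i)\cap T|-r_i+1)_+\},\qquad\Psi(T)=\sum_{i\notin\mathcal U(F)}\psi_i(T).$$
Let $\lambda$ be the value of the following program, with nonnegative variables $y_i$ for $i\notin\mathcal U(F)$ and $z_j$ for $j\notin F$:
$$\max\sum_iy_i\quad\text{subject to}\quad\sum_jz_j=1,\qquad\sum_{j\in H(i)\setminus F}\min\{y_i,z_j\}\ge r_iy_i\quad\text{for all }i.\tag{1}$$
Introducing a variable for each minimum makes this a linear program.

**Lemma 2 (Rounding).** *If $\lambda>0$, a set $T$ with $\Psi(T)>\lambda|T|/(800\Lambda)$ can be found in deterministic polynomial time.*

Given $\varepsilon$, set $\delta=\varepsilon\bar e/4$ and $b=\delta\bar a/(1600K\Lambda)$. The algorithm starts from $F=\emptyset$ and has three steps.

1. **Retention.** While some creator is outside $F$ and $\lambda\ge\delta\bar a/K$, take $T$ from Lemma 2. Repeatedly remove from $T$ any $j$ with $\Psi(T)-\Psi(T\setminus\{j\})\le2b$, and add what remains to $F$.
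2. **Improvement.** For $S\supseteq F$, let $f(S)$ be the engagement when each user of $\mathcal U(F)$ receives her $K$ favorite creators in $S$. Starting from $S=F$, add creators one at a time while some addition increases $f$ by at least $\delta\bar a$.
3. **Assignment.** By minimum-cost flow, find the maximum-engagement set of happy pairs between $\mathcal U(F)$ and $S$ with user degrees $K$ and creator degrees at least $\lfloor\varepsilon b/4\rfloor$.

**Theorem 3 (Approximability in arbitrary dimension).** *For every instance with $K\ge2$ and $\bar e>0$, and every $\varepsilon\in(0,1)$, this algorithm runs in polynomial time and returns a $(K,\beta,0)$-stable matching of engagement at least $(1-\varepsilon)\mathrm{OPT}$, where*
$$\frac1\beta=O\!\left(\frac{1}{\varepsilon^2\bar e}\cdot\frac{K\log\Delta}{\log K}\right)$$
*and the implied constant is absolute.*

The function $\Psi$ is chosen so that a user contributes to a creator's marginal value only if she can be served and has fewer than $2K$ options in the batch. Such a user can give half a unit of audience to every one of those options, so marginal value turns directly into audience. The proofs of Lemma 2 and Theorem 3 are in Appendix C.

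### 4.2 A Matching Lower Bound

**Theorem 4 (Necessity of the slack).** *There is an absolute constant $C$ with the following property. Fix integers $K\ge2$, $L\ge1$ and $1\le\rho<KL/1000$. On instances with $\Delta\le K^{CL}$ and $\bar e\ge0.99$, given $\mathcal E>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge\mathcal E\qquad\text{from}\qquad\mathrm{OPT}(K,1/\rho,\eta)\le\frac{1000\rho}{KL}\,\mathcal E.$$
*This holds both (a) in unbounded dimension with a constant $\eta=\eta(K,L)>0$, and (b) in a fixed dimension $D(K,L)$ with $\eta=0$.*

Take $L=\lfloor(\log_K\Delta)/C\rfloor$. Then for all $K\ge2$ and $\Delta\ge K^C$, obtaining a constant fraction of $\mathrm{OPT}$ requires slack $\Omega(K\log\Delta/\log K)$ unless P = NP. This matches Theorem 3 in both parameters.

The reduction creates users at $L$ scales. A correct labeling serves users at every scale at once. If no good labeling exists, a set of creators draws audience efficiently from only a constant number of scales, and cannot sustain itself. The full proof is in Appendix D.

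## 5 Conclusion and Future Work

We have determined the slack that makes recommendation with two-sided departures tractable: exactly in fixed dimension $D\ge20$, and up to constant factors in general. Several questions remain.

- We do not settle the critical line $\alpha+\beta=1$, or the location of the threshold when $D<20$.
- The exponent in the running time of Theorem 1 is very large. A practical algorithm near the threshold would need further ideas.
- In arbitrary dimension we treat only $k=K$. The trade-off between user slack and audience slack is open there.

## Appendix A. Tools for the Reductions

A *Label Cover* instance consists of a bipartite graph $(V,W,E)$, alphabets $\Sigma$ for $V$ and $\Gamma$ for $W$, and maps $\pi_{vw}:\Sigma\to\Gamma$ for $vw\in E$. A labeling satisfies $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. The *value* is the largest fraction of edges that one labeling satisfies. We use the standard parallel repetition of 3SAT-5.

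**Fact (Raz, 1998; Feige, 1998).** *There is $c_0>0$ such that, for every integer $r\ge1$, a 3SAT formula of size $n$ can be transformed in time $n^{O(r)}$ into a Label Cover instance on a simple biregular graph with degrees $d_V=3^r$ and $d_W=5^r$, with $|\Sigma|=7^r$ and $|\Gamma|=2^r$. Its value is 1 if the formula is satisfiable, and at most $2^{-c_0r}$ otherwise.*

**Lemma 3 (Type vectors).** *Consider a bipartite graph on users and creators. Suppose each player has a position $x\in\mathbb Z^2$, and that users and creators have vectors $g_i,f_j\in\mathbb Z^n$ of squared norm at most $B$, where $B\ge1$. Suppose that $(i,j)$ is an edge if and only if*
$$\|x_i-x_j\|^2+2g_i^Tf_j\le1.$$
*Then one can compute in polynomial time types of dimension $n+5$ and a threshold $\bar e\ge0.99$ such that all edges are happy and all non-edges have length greater than $(1+\frac1{10B})d$.*

*Proof.* Place user $i$ and creator $j$ in $\mathbb R^{n+4}$ at
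$$\big(x_i,\,-g_i,\,0,\,\sqrt{B-\|g_i\|^2}\big)\qquad\text{and}\qquad\big(x_j,\,f_j,\,\sqrt{B-\|f_j\|^2},\,0\big).$$
Their squared distance is $2B+\|x_i-x_j\|^2+2g_i^Tf_j$. This is at most $2B+1$ for edges and at least $2B+2$ for non-edges. The two distance bounds have ratio at least $1+1/(8B)$.

Shrink the configuration and place it in the tangent space of the unit sphere of $\mathbb R^{n+5}$ at $(1,\dots,1)/\sqrt{n+5}$. Project it radially to the sphere and round to rational unit vectors. With a scale and a precision of polynomially many bits, the types are positive and all user–creator distances are preserved, up to the common scale, within a factor $1\pm1/(1000B)$. Choose a rational $\bar e$ whose distance $d$ is just above the bound for edges. $\square$

## Appendix B. Proof of Theorem 2

Put $p=k-1$ and $q=K-p$. The hypothesis says that $q/K<\beta$, so $p,q\ge1$. Fix a positive integer $m$ with $q/K+1/m<\beta$, and set
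$$u=K!,\qquad T=m^2u,\qquad P=m^3Kpu,\qquad h^*=2m^3K^2.$$

### B.1 Gates and Selectors

Every creator belongs to one *block* and to one *group*. Groups have size $q$. Every user is attached to one block and has at most two *parent* groups. She is happy with exactly the creators in her block and her parents.

The *supporters* of a creator are the users attached to her block. Her *dependents* are the users who have her group as a parent. A *port* is a union of groups with $P$ creators in total.

A *gate* reads one or two distinct input ports, and each port is read by at most one gate. The gate consists of the following layers of creators, each partitioned into blocks and, separately, into groups.

- **A logic layer** has $T$ creators.
  - For OR, blocks have size $p$. For each input port, each block has $\bar a$ supporters with one parent in that port.
  - For AND with $q<p$, blocks have size $p-q$. Each block has $\bar a$ supporters with one parent in each of the two input ports.
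  - For AND with $q\ge p$, use the two-input OR with $\bar a/2$ in place of $\bar a$.
- **Amplifier layers** $h=m,\dots,h^*$ follow. Layer $h$ has $hu$ creators in blocks of size $p$. Each block has $\alpha\bar a$ supporters with one parent in the preceding layer.
- **An output layer** consists of two ports, in blocks of size $p$. Each block has $\bar a$ supporters with one parent in layer $h^*$.

In each case, parents are spread evenly over the groups of the relevant layer or port. We choose the constant $\bar a$ sufficiently divisible for this to be exact. Every user of a gate is happy with exactly $K$ creators. Dividing the number of users by the number of parent groups gives the following counts.

| Location of a creator | Number of dependents |
|---|---|
| Port | at most $T\bar aq/P\le\bar a/m$ |
| Logic layer | $q\bar a/(mK)\le\bar a/m$ |
| Amplifier layer $h<h^*$ | $(1+1/h)\,q\bar a/K$ |
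| Amplifier layer $h^*$ | $q\bar a/K$ |

Thus every creator has fewer than $\beta\bar a$ dependents, and every amplifier creator has at least $(1-\alpha)\bar a$.

A *selector* for an alphabet has one port for each label. Its creators form $P/K$ blocks, each containing $K$ creators from every port. Each block has $\bar a$ supporters, who have no parents.

Call a gate or a port *active* if it contains a retained creator.

**Lemma 4.** *In any $(k,\beta,0)$-stable matching, an active OR gate has an active input port, an active AND gate has two, and a selector has at most $KP$ active ports.*

*Proof.* Dependents alone cannot sustain a creator, so each retained creator has a retained supporter. A retained user of a gate misses at most $K-k=q-1$ of her happy creators. Hence each of her parents contains a retained creator.

Following parents backward, an active gate has a retained creator in its logic layer. This proves the claim for OR, and for AND with $q<p$. If $q\ge p$, a logic creator of an AND gate with an inactive input has audience at most $(1/2+1/m)\bar a\le(q/K+1/m)\bar a<\beta\bar a$. So both inputs must be active.

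A retained selector creator receives at least $\beta\bar a-\bar a/m>\bar a/K$ supporters. The supporters of her block supply at most $K\bar a$ pairs. Each of the $P/K$ blocks therefore has fewer than $K^2$ retained creators. $\square$

### B.2 The Reduction

The bound $KP$ does not depend on the alphabet. We can therefore take Label Cover with a constant $r$ such that $2^{-c_0r}<(KP)^{-2}$. Give each vertex a selector, regard its ports as Boolean inputs $x_{v,\sigma}$, and build the circuit
$$\bigwedge_{vw\in E}\ \bigvee_{\sigma\in\Sigma}\big(x_{v,\sigma}\wedge x_{w,\pi_{vw}(\sigma)}\big)$$
from gates. One-input OR gates provide fan-out.

To lay out the circuit, number the selectors and gates and put number $t$ at $(t,t)\in\mathbb Z^2$. Route a wire from $t$ to $t'$ along row $t$ and then along column $t'$, inserting a one-input OR gate at every intermediate grid point. Each row and column carries a bounded number of wires. Let $N_0$ be the number of players so far.

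Finally, attach to the output gate a *tail* of $Z=N_0^{\lceil2/\varepsilon\rceil}$ one-input OR gates along its row. Then $N=O(Z)$.

**Types.** Give each player the position of her gate or selector. Each grid point holds a bounded number of players, and happy pairs are at grid distance at most 1. Number the blocks by bounded integers so that distinct blocks within distance 2 receive distinct numbers. Do the same for the groups.

For a user $i$ with block number $a_0$ and parent numbers $a_1,a_2$, let
$$Q_i(X,Y)=(X-a_0)^2(Y-a_1)^2(Y-a_2)^2,$$
omitting the factors of absent parents. Let creator $j$ have block number $X_j$ and group number $Y_j$. Then $i$ is happy with $j$ exactly when $\|x_i-x_j\|^2+2Q_i(X_j,Y_j)\le1$.

The polynomials $Q_i$ use only the 15 monomials $X^sY^t$ with $s\le2$ and $t\le4$. Apply Lemma 3, with $g_i$ the coefficient vector of $Q_i$ and $f_j$ the vector of monomial values. This gives types of dimension 20, which can be padded with zeros. Since $B$ is constant, there is a constant $\eta>0$ for which the relaxation admits no new pairs.

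**Completeness.** Take a labeling that satisfies every edge, and set exactly its labels to true. In each selector block, match the supporters to the $K$ creators of the chosen port. In each true gate, retain all creators, and all users whose parents lie in that gate or in true input ports. Match each such user to her $K$ happy creators.

Retained selector, logic and output creators receive at least $\bar a$ supporters. Amplifier creators receive $\alpha\bar a$ supporters and at least $(1-\alpha)\bar a$ dependents. The matching is therefore stable, and it contains the tail. So $\mathrm{OPT}\ge\mathcal E:=KZ/2$.

**Soundness.** Suppose the value is less than $(KP)^{-2}$, and take any $(k,\beta,\eta)$-stable matching. If the output gate were active, Lemma 4 would show that the active selector ports satisfy the circuit. Choosing a uniformly random active label at every vertex would then satisfy each edge with probability at least $(KP)^{-2}$, a contradiction.

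So the output gate and the tail are inactive, and no tail user is retained. The engagement is at most $KN_0$, which is at most $\mathcal E/N^{1-\varepsilon}$ for large $N_0$. $\square$

## Appendix C. Proofs for the Batch Retention Algorithm

### C.1 Proof of Lemma 2

Let $(y,z)$ be an optimal solution of (1). Consider a user $i$ with $y_i>0$, and call the members of $H(i)\setminus F$ her *neighbors*. A neighbor $j$ is *small* if $z_j<y_i/(20K)$, and *large* otherwise. Call $i$ *concentrated* if her small neighbors have total $z$-value at most $y_i/2$, and *diffuse* otherwise. One of these two classes carries at least half of $\lambda=\sum_iy_i$.

**Concentrated users.** Let $T_t=\{j:z_j\ge t\}$, so that $\int_0^\infty|T_t|\,dt=1$. We claim that a concentrated user satisfies $\int_0^\infty\psi_i(T_t)\,dt\ge y_i/20$.

If she has at least $r_i+K-1$ large neighbors, then $\psi_i(T_t)=K$ for $t\le y_i/(20K)$, which proves the claim. Otherwise $\psi_i(T_t)\ge n(t)-r_i+1$, where $n(t)$ counts her large neighbors in $T_t$. By (1),
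$$\int_0^{y_i}\psi_i(T_t)\,dt\ge\sum_{j\text{ large}}\min\{y_i,z_j\}-(r_i-1)y_i\ge y_i/2.$$
So if concentrated users carry half of $\lambda$, then $\int_0^\infty\Psi(T_t)\,dt\ge\lambda/40$, and one of the sets $T_t$ satisfies the lemma.

**Diffuse users.** Let $R_t$ contain each $j$ independently, with probability $\min\{1,z_j/t\}$ if $t\le4\Delta z_j$ and probability 0 otherwise. Since $\Delta\ge2$,
$$\int_0^\infty\mathbb E|R_t|\,dt=1+\ln(4\Delta)\le4.5\ln\Delta.$$

Fix a diffuse user $i$ and $t\in[y_i/(20K),\,y_i/20]$. Let $n$ count her neighbors with $z_j\ge t$, all of whom lie in $R_t$. Let $X$ count her other neighbors in $R_t$, and put $\mu=\mathbb EX$.

Her neighbors with $z_j<t/(4\Delta)$ have total value at most $t/4$. Hence her neighbors with $z_j<t$ have total value at most $t(\mu+1/4)$. This total exceeds $y_i/2$ because $i$ is diffuse, and it is at least $(r_i-n)y_i$ by (1). Therefore
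$$\mu+\tfrac14\ge\frac{y_i}{2t}\ge10,\qquad r_i-n\le\frac{\mu+1/4}{20}.$$

By Chebyshev's inequality, $X\ge\mu/2$ with probability at least $1-4/\mu\ge1/2$. In that event,
$$n+X-r_i+1\ge0.45\,(\mu+\tfrac14)\ge\frac{y_i}{20t}.$$
Also $K\ge y_i/(20t)$. Thus $\mathbb E\psi_i(R_t)\ge y_i/(40t)$, which integrates to $y_i(\ln K)/40$ over the stated range.

Now round each $t$ down to a power of two, $\hat t$. Inclusion probabilities are nonincreasing in $t$ and $\Psi$ is monotone. So if diffuse users carry half of $\lambda$, then
$$\int_0^\infty\mathbb E\Psi(R_{\hat t})\,dt\ge\frac{\lambda\ln K}{80},\qquad\int_0^\infty\mathbb E|R_{\hat t}|\,dt\le9\ln\Delta\le9\Lambda\ln K.$$
Hence $\Psi(R_{\hat t})-\lambda|R_{\hat t}|/(800\Lambda)$ has positive expectation for some $\hat t$.

Only polynomially many distinct distributions occur, because $z$ has polynomial bit length. The expectation can be computed exactly by dynamic programming on sums of independent indicators. The method of conditional expectations then finds $T$. $\square$

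### C.2 Proof of Theorem 3

A *fractional assignment* gives weights in $[0,1]$ to happy pairs, with total weight at most $K$ at each user.

**Step 1 sustains its creators.** Each batch starts with $\Psi(T)>2b|T|$. Removals preserve this inequality, and $\Psi(\emptyset)=0$, so the batch stays nonempty. There are therefore at most $N$ batches.

The marginal value of $j\in T$ is the number of users $i\notin\mathcal U(F)$ with $j\in H(i)$ and
$$r_i\le|H(i)\cap T|\le r_i+K-1<2K.$$
After the removals, this number exceeds $2b$ for every $j\in T$. Let each user who satisfies the displayed condition put weight $1/2$ on every creator of $H(i)\cap T$. Such a user enters $\mathcal U(F)$ with this batch, so she is used only once. For the final $F$, this gives a fractional assignment $x'$ on $\mathcal U(F)$ in which each creator of $F$ receives at least $b$.

**Step 1 serves almost all optimal users.** Let $\mathcal U^*$ and $\mathcal C^*$ be the players retained by an optimal stable matching, so $|\mathcal C^*|\le K|\mathcal U^*|/\bar a$. Let $Z=\mathcal U^*\setminus\mathcal U(F)$ for the final $F$, and suppose $Z\ne\emptyset$.

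Each $i\in Z$ has at least $r_i$ happy creators in $\mathcal C^*\setminus F$. The indicator vectors of $Z$ and $\mathcal C^*\setminus F$, divided by $|\mathcal C^*\setminus F|$, are therefore feasible in (1). The stopping rule gives $|Z|/|\mathcal C^*|\le\lambda<\delta\bar a/K$. Hence $|Z|\le\delta|\mathcal U^*|$.

**Step 2 recovers the engagement.** The sum of the $K$ largest weights in a set is monotone and submodular, so the same holds for $f$. When Step 2 stops,
$$f(S)\ge f(S\cup\mathcal C^*)-\delta\bar a|\mathcal C^*|\ge\mathrm{OPT}-2\delta K|\mathcal U^*|\ge(1-\varepsilon/2)\mathrm{OPT},$$
where the last step uses $\mathrm{OPT}\ge\bar eK|\mathcal U^*|$.

Let $x''_{ij}$ be the gain of user $i$ when $j\in S\setminus F$ was added. Each gain lies in $[0,1]$ and is positive only on happy pairs. The gains of one user sum to at most $K$. So $x''$ is a fractional assignment that gives each creator of $S\setminus F$ at least $\delta\bar a\ge b$.

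**Step 3 combines the assignments.** Let $x'''$ match each user of $\mathcal U(F)$ to her $K$ favorites in $S$, and put
$$x=\tfrac\varepsilon4x'+\tfrac\varepsilon4x''+(1-\tfrac\varepsilon2)x'''.$$
Increase entries until every user of $\mathcal U(F)$ has total weight $K$. This is possible because she has at least $K$ happy creators in $S$. Each creator of $S$ now receives at least $\varepsilon b/4$, and the engagement is at least $(1-\varepsilon)\mathrm{OPT}$.

By integrality of network flows, Step 3 finds a matching with at least this engagement. Every retained creator has audience at least
$$\max\{1,\lfloor\varepsilon b/4\rfloor\}\ge\frac{\varepsilon b}8=\frac{\varepsilon^2\bar e}{51200K\Lambda}\,\bar a.\qquad\square$$

## Appendix D. Proof of Theorem 4

### D.1 Reduction Procedure

Let $b=2K\rho$. Let $s_1$ be the least power of 5 that is at least $768Kb^2$. For $\ell<L$, let $s_{\ell+1}$ be the least power of 5 that is at least $Ks_\ell$. Put
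$$h=K\sum_{\ell=1}^Ls_\ell^2,\qquad\xi=\frac1{32KL(h+b)^2}.$$
Since $\rho\le KL$, the numbers $s_L$, $h$ and $1/\xi$ are all $K^{O(L)}$. Take Label Cover with $r=O(L\log K)$ such that $2^{-c_0r}\le\xi$ and $d_W\ge s_L$. By taking $K$ disjoint copies, assume that $K$ divides $|V|$. Write $V_w$ for the set of neighbors of $w\in W$.

The creators are $K-2$ *stars* and a *label creator* $(v,\sigma)$ for each $v\in V$ and $\sigma\in\Sigma$. We count users, audiences and engagement in units of $5^{18r}$, and set $\bar a=484\rho d_V$ units. There are two kinds of users.

**Sponsors.** Partition $V$ into classes of size $K$. Each class has $\bar a$ users, who are happy with exactly the label creators of its vertices.

**Testers.** For each $w\in W$ and each scale $s\in\{s_1,\dots,s_L\}$, there are $sd_W$ units of users, distributed as follows. Draw three independent random sets, each with pairwise independent membership:

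- $A_1\subseteq V_w$, with inclusion probability $s/d_W$;
- $A_2\subseteq\Gamma$, with inclusion probability $1/s$;
- $A_3\subseteq V_w\times\Sigma$, with inclusion probability $4/s$.

The tester is happy with the stars, and with each $(v,\sigma)\in A_3$ such that $v\in A_1$ and $\pi_{vw}(\sigma)\in A_2$.

Each of the three sets can be generated exactly by a random affine function over the field of order $5^{3r}$. This gives $5^{18r}$ equally likely outcomes, and we create $sd_W$ users for each. The reduction is thus deterministic and polynomial, and $\Delta\le K\cdot35^r=K^{O(L)}$.

**Types.** Apply Lemma 3 with all positions equal. For (a), take $f_j=(1,\mathbf 1_{\{j\}})$ and $g_i=(1,-\mathbf 1_{H(i)})$, so that $B=\Delta+1$ is constant. For (b), number the creators, take $f_j=(1,j,\dots,j^{2\Delta})$, and let $g_i$ be the coefficient vector of $\prod_{j'\in H(i)}(X-j')^2$. In both cases only happy pairs can be matched.

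### D.2 Completeness

Let $(\sigma_v),(\tau_w)$ satisfy every edge. Retain the stars and the creators $(v,\sigma_v)$. Match each sponsor to the $K$ retained creators of her class, which gives each of them an audience of $\bar a$.

A tester at $(w,s)$ has $\tau_w\in A_2$ with probability $1/s$. Given this event, her number of happy retained label creators is a sum of pairwise independent indicators with mean 4. By Chebyshev's inequality it is at least 2 with probability at least $5/9$. When it is, match her to two of them and to the stars.

This retains at least $Ld_W|W|/2=L|E|/2$ units of testers. Since $L|E|/2\ge KLd_V/2\ge\bar a$, the stars are sustained too. Hence
$$\mathrm{OPT}\ge\mathcal E:=0.99\,KL|E|/2.$$

### D.3 Soundness

Suppose the value is at most $\xi$, and fix a $(K,1/\rho,\eta)$-stable matching. Let $S$ be its set of retained label creators. Let $S^0$ consist of those who receive at least $\bar a/(2\rho)$ sponsors, and put $S^1=S\setminus S^0$. The sponsors of one class supply at most $K\bar a$ pairs, so each vertex has at most $b$ creators in $S^0$.

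Let $\mathcal A$ be the total audience that testers give to label creators. By the definition of $S^1$,
$$\mathcal A\ge242\,d_V|S^1|.\tag{2}$$
We will prove that
$$\mathcal A\le121\,d_V|S^1|+|E|/K.\tag{3}$$

**Summing over scales.** Define $\phi(x,t)=\min\{Kt,\,x,\,x^2/t\}$. If $t_{\ell+1}\ge Kt_\ell>0$ for all $\ell$, and $n_0,n_1\ge0$, then
$$\sum_\ell\phi\big(4(n_0+n_1),t_\ell\big)\le40n_1+128n_0^2/t_1.\tag{4}$$
To see this, put $x=4(n_0+n_1)$. The terms with $Kt_\ell\le x$ sum to at most $2x$, and so do the terms with $t_\ell\ge x$. At most one term remains, so the sum is at most $5x$. It is also at most $2x^2/t_1$. Use the first bound if $n_1\ge n_0$, and the second otherwise.

**Decomposing a tester's contribution.** Call $v$ *heavy* if it has at least $h$ creators in $S^1$, and *light* otherwise. A light vertex has at most $h+b$ creators in $S$.

Each tester contributes at most $K$ to $\mathcal A$. For an edge $vw$, the testers at $w$ with $v\in A_1$ therefore contribute at most $K\sum_\ell s_\ell^2=h$. So all testers with a heavy vertex in $A_1$ together contribute at most $d_V|S^1|$.

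Consider any other retained tester at $w$, and let $Y$ be her set of happy creators in $S$. Since there are only $K-2$ stars, $|Y|\ge2$. Classify the ordered pairs of distinct members of $Y$ into four kinds, according to whether they have the same vertex and whether they have the same projection to $\Gamma$. Every member of $Y$ begins a pair of some kind. Her contribution, which is at most $\min\{K,|Y|\}$, is thus at most the sum over the four kinds of
$$\min\{K,\ \text{the number of members of }Y\text{ that begin a pair of this kind}\}.$$

We total each kind over the $sd_W$ units of testers at $(w,s)$. For the first three kinds we use three bounds: the cap $K$, the expected number of members, and the expected number of pairs. A given creator of $S$ at a vertex of $V_w$ lies in $Y$ with probability $4/(sd_W)$.

*Same vertex, same projection.* Fix $v\in V_w$ and $\tau\in\Gamma$, and suppose $n$ creators of $S$ at $v$ project to $\tau$. The event that $v\in A_1$ and $\tau\in A_2$ has probability $1/d_W$. The three bounds are $Ks$, $4n$ and $16n^2/s$, so the contribution is at most $\phi(4n,s)$.

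*Same vertex, different projections.* Fix $v\in V_w$, with $n$ creators in $S$. The event $v\in A_1$ has probability $s/d_W$. The three bounds are $Ks^2$, $4n$ and $16n^2/s^2$, so the contribution is at most $\phi(4n,s^2)$.

*Different vertices, different projections.* Suppose the vertices of $V_w$ have $n$ creators in $S$ altogether. The three bounds are $Ksd_W$, $4n$ and $16n^2/(sd_W)$, so the contribution is at most $\phi(4n,sd_W)$.

In each case, split $n=n_0+n_1$ between $S^0$ and $S^1$, and sum over the scales using (4). In the first case, $\sum_\tau n_0^2\le b^2$. In the second, $n_0\le b$. In the third, $n_0\le bd_W$. Summed over all $w$, each of these three kinds contributes at most
$$40\,d_V|S^1|+128\,b^2|E|/s_1.$$

*Different vertices, same projection.* Let $p_w$ count the ordered pairs of creators in $S$ that lie at distinct light vertices of $V_w$ and have the same projection. Such a pair lies in $Y$ with probability $16/(sd_W^2)$. This kind therefore contributes at most $16L\sum_wp_w/d_W$.

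To bound this sum, give each light vertex a uniformly random retained label, if it has one, and label the rest of $V$ arbitrarily. Let each $w$ copy the projected label of a uniformly random neighbor. The expected number of satisfied edges is at least $\sum_wp_w/(d_W(h+b)^2)$, and it is at most $\xi|E|$. So this kind contributes at most $16L(h+b)^2\xi|E|=|E|/(2K)$.

**Conclusion.** Adding the heavy contribution and the four kinds, and using $384b^2/s_1\le1/(2K)$, proves (3). Together with (2), this gives $\mathcal A\le2|E|/K$.

Each retained tester contributes at least 2 to $\mathcal A$, so at most $|E|/K$ units of testers are retained. There are $\bar a|V|/K=484\rho|E|/K$ units of sponsors. Each user has engagement at most $K$, so the total engagement is at most
$$485\rho|E|\le\frac{1000\rho}{KL}\,\mathcal E.\qquad\square$$
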